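# THE OPTIMAL SIZE OF HONEST CONFIDENCE ELLIPSOIDS IN SPARSE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constants, the smallest diameter that a confidence set honest over $K$-sparse vectors can have at $k$-sparse vectors in Gaussian linear regression. The result holds for every weighted $\ell_2$-loss and for known or unknown noise level, and one ellipsoid attains the bound at all $k$ with $k\log(ep/k)\le c_0n$. For a fixed weight sequence and $\log p=o(\sqrt n)$, adaptation to the minimax rate is possible exactly when the weights are square summable. We also construct one confidence set for all decreasing weights, and show that the price in squared diameter is exactly of order $(\log\min\{n,p\})^{1/4}$.

## 1 Introduction

Let the data follow the linear model

$$Y=X\theta+\sigma\varepsilon, \tag{1}$$

with an $n\times p$ Gaussian design $X$ and standard Gaussian noise $\varepsilon$. Write $B_0(k)$ for the vectors with at most $k$ non-zero coordinates. Suppose that a confidence set must cover every $\theta\in B_0(K)$ with prescribed probability. We ask how small it can be when $\theta$ lies in a smaller class $B_0(k)$, with size measured by

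$$\|v\|_w^2=\sum_{j=1}^p w_jv_j^2,\qquad w_1\ge w_2\ge\dots\ge w_p\ge0. \tag{2}$$

For equal weights, Nickl and van de Geer [2] showed that such a set cannot in general shrink at the estimation rate of $B_0(k)$. Related results on loss estimation and on testing sparsity are in [3] and [4].

Xie [1] found that decaying weights can remove this obstruction, in analogy with results for Wasserstein distances [5]. The setting there is $w_j=j^{-2\alpha}$, $p\simeq n$, isotropic design, $\sigma=1$, bounded $\|\theta\|_2$ and $K=o(n/\log p)$. Theorem 2.2 of [1] gives an honest set of squared diameter $O(k^{1-2\alpha}\log p/n)$ for $1/4\le\alpha\le1/2$, and rules out full adaptation for $\alpha<1/4$. The optimal diameter and the range of partial adaptation are not determined there.

Our Theorem 2.2 gives matching upper and lower bounds for all weights (2) and all $K\le p$, with constants independent of the weights. It allows exponentially large $p$, correlated design with known covariance, unbounded signals and unknown noise level. It has the following consequences.

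First, for $1/4<\alpha<1/2$ the factor $\log p$ in [1] can be removed, even if coverage is required on all of $\mathbb R^p$. The rate $k^{1-2\alpha}\log p/n$, described as minimax in [1], is therefore not minimax. Against the true minimax rate, full adaptation holds if and only if $\alpha>1/4$, and it *fails* at $\alpha=1/4$. For a general sequence the criterion is $\sum_jw_j^2<\infty$.

Second, we obtain the exact range of partial adaptation when $\alpha\le1/4$.

Third, the optimal diameter can exceed both the estimation rate and the signal detection rate by a power of $n$. This happens because coordinates of negligible weight can imitate a change in the noise level.

In Theorem 2.5 we go further and allow the weights to be chosen after seeing the data. This costs a factor of order $(\log\min\{n,p\})^{1/4}$ in squared diameter, and no smaller factor is possible.

Several ingredients come from earlier work. Confidence sets based on sample splitting and risk estimation are developed in [6] and [2]. From Carpentier and Verzelen [4] we take the conditional normality of residual correlations, and the device of comparing two mixtures with a third, pure-noise hypothesis; see also [7].

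In the sequence model, weighted loss is equivalent to heteroscedastic noise. Sparse estimation in that model is studied in [8]. Sparse detection was studied in [9] and solved by Chhor, Mukherjee and Sen [10]. The quantity $T_w(K,\infty)$ below is the counterpart of their rate, and one of our priors follows theirs in selecting coordinates in proportion to the weights. Thresholded quadratic statistics are used in [11] and [10]. These sequence model results do not cover confidence sets in regression, where the residual variance carries further information, in an amount that depends on the unknown $k$.

## 2 Main Results

### 2.1 Conditions and notations

Fix $M\ge1$ and $\beta,\beta'>0$ with $2\beta+\beta'<1$. Unless stated otherwise, constants depend only on $M,\beta,\beta'$, including those implicit in $\lesssim$, $\gtrsim$ and $\simeq$. We work under three conditions.

A. The rows of $X$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[1/M,M]$. The noise $\varepsilon\sim N(0,I_n)$ is independent of $X$.

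B. The noise level $\sigma>0$ satisfies $\sigma\ge\sigma_0$ for a known $\sigma_0\ge0$. We put $\delta=1-\sigma_0^2/\sigma^2$.

C. For a sufficiently small constant $c_0\in(0,1)$, we have $\log(ep)\le c_0n$. An integer $1\le k\le p$ is called *admissible* if $k\log(ep/k)\le c_0n$.

Known noise level corresponds to $\delta=0$, and completely unknown noise level to $\delta=1$.

The law of the data is $\mathbb P_{\theta,\sigma}$. A random set $\mathcal C$ is *honest over* $\Theta$ if $\mathbb P_{\theta,\sigma}(\theta\in\mathcal C)\ge1-\beta$ for all $\theta\in\Theta$ and all $\sigma$ allowed by B. Its diameter for (2) is $|\mathcal C|_w$. Coverage and diameter events are assumed measurable.

Let $\mathcal W$ be the set of non-zero weight vectors as in (2), extended by $w_j=0$ for $j>p$. Write $\|v\|_\Sigma^2=v^T\Sigma v$, and let $v_{(i)}$ be the $i$-th largest entry of $v$ in absolute value. Put

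$$\phi_K(j)=K\log\big(1+\sqrt j/K\big),\qquad V_w(x)=\Big(\sum_{j\le x^2}w_j^2\Big)^{1/2}.$$

The function $\phi_K(j)$ increases in both arguments. It is at most $\sqrt j$, and at least $\sqrt j\log2$ when $j\le K^2$. For $N\ge1$ define

$$E_w(k)=\sum_{j\le k}w_j+\max_j\,w_jk\log(1+j/k),$$

$$T_w(K,N)=V_w(K\wedge N)+\max_j\,w_j\min\{\phi_K(j),N\}.$$

### 2.2 Adaptive estimation

We first identify the benchmark for adaptation, and the centre of our confidence sets.

**Theorem 2.1.** *There is an estimator $\hat\theta$, not depending on $k$, $w$ or $\sigma$, with the following property. For every admissible $k$ and $\theta\in B_0(k)$, with probability at least $1-\beta'$,*

$$\|\hat\theta-\theta\|_w^2\lesssim\frac{\sigma^2}{n}E_w(k)\quad\text{for all }w\in\mathcal W.$$

*Conversely, if an estimator has $\|\cdot\|_w$-error at most $r$ with $\mathbb P_{\theta,\sigma}$-probability at least $1-\beta'$ for all $\theta\in B_0(k)$, then $r^2\gtrsim\sigma^2E_w(k)/n$.*

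### 2.3 Honest adaptive confidence sets

Define

$$N_k=\sqrt n+n\delta+k\log(ep/k),\qquad r_w^2(k,K)=\frac{\sigma^2}{n}\Big\{E_w(k)+T_w(K,N_k)\Big\}. \tag{3}$$

**Theorem 2.2.** *Assume A–C, and let $w\in\mathcal W$ and $1\le K\le p$. There are constants $c,D>0$, depending only on $M,\beta,\beta'$, for which the following hold.*

*The upper bound: The ellipsoid $\mathcal C$ in (9) is honest over $B_0(K)$. For every admissible $k\le K$ and every $\sigma$ allowed by B,*

$$\sup_{\theta\in B_0(k)}\mathbb P_{\theta,\sigma}\big(|\mathcal C|_w^2>D\,r_w^2(k,K)\big)\le\beta'.$$

*The lower bound: Fix such $k$ and $\sigma$. Let $\mathcal C$ be any set that is honest over $B_0(K)$, even if only at noise levels in $[\sigma_0,\sigma]$. Then*

$$\sup_{\theta\in B_0(k)}\mathbb P_{\theta,\sigma}\big(|\mathcal C|_w>r\big)\le\beta'\quad\Longrightarrow\quad r^2\ge c\,r_w^2(k,K).$$

The construction uses one convex program, followed by sorting and explicit formulas. For the losses of [1] the rate is as follows.

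**Corollary 2.3.** *Let $w_j=j^{-2\alpha}$ with $\alpha>0$, and let $L=\min\{K,N_k,\sqrt p\}$. With constants depending on $\alpha$,*

$$\frac n{\sigma^2}r_w^2(k,K)\simeq\begin{cases}k^{1-2\alpha}+L^{1-4\alpha},&0<\alpha<1/4,\\ \sqrt k+\sqrt{\log(eL)},&\alpha=1/4,\\ k^{1-2\alpha},&1/4<\alpha<1/2,\\ \log(ek),&\alpha=1/2,\\ 1,&\alpha>1/2.\end{cases}$$

*In each line the first term is the order of $E_w(k)$.*

When $p\simeq n$ we have $L\simeq K\wedge\sqrt n$. For $0<\alpha<1/4$, adaptation then holds exactly on the range $k\gtrsim L^{(1-4\alpha)/(1-2\alpha)}$. For $\alpha=1/4$ it holds exactly on the range $k\gtrsim\log(eL)$.

The lower bound stated in [1] is $n^{-1}\min\{p^{1/2-2\alpha},K^{1-2\alpha}\log p\}$. For $0<\alpha<1/4$ the corollary confirms it when $K\ge\sqrt p$. It cannot hold for slowly growing $K$, where our set has squared diameter $O(K^{1-2\alpha}/n)$ throughout $B_0(K)$.

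**Corollary 2.4.** *Fix $\sigma$ and an infinite sequence $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$, and use its first $p$ terms as weights. Let $n,K\to\infty$ with $K$ admissible and $\log p=o(\sqrt n)$. Sets that are honest over $B_0(K)$, and whose diameter is of the minimax estimation order uniformly over $1\le k\le K$, exist if and only if $\sum_{j=1}^\infty w_j^2<\infty$.*

The last term of $N_k$ cannot be dropped. Take $w_j=\mathbf 1\{j\le n^2\}$, $\sigma=\sigma_0=1$, $K=p$, $k\simeq\sqrt n$ and $\log p\simeq n^{1/4}$. The squared estimation rate is $n^{-1/2}\log n$. The statistic $\|Y\|_2^2$ detects signals with $\|\theta\|_w^2$ of order $n^{-1/2}$. Yet $r_w^2(k,K)\simeq n^{-1/4}$.

### 2.4 One confidence set for all weights

Put $\Lambda=\{\log(e(n\wedge p))\}^{1/4}$.

**Theorem 2.5.** *Assume A–C.*

*The upper bound: There are a constant $D$ and a convex set $\mathcal C$, honest over $\mathbb R^p$, such that for every admissible $k$ and every $\sigma$ allowed by B,*

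$$\inf_{\theta\in B_0(k)}\mathbb P_{\theta,\sigma}\Big(|\mathcal C|_w^2\le F\,r_w^2(k,p)\ \text{ for all }w\in\mathcal W\Big)\ge1-\beta' \tag{4}$$

*holds with $F=D\Lambda$.*

*The lower bound: If a set honest over $\mathbb R^p$ satisfies (4) for one such $\sigma$ and one admissible $k\le(n\wedge p)^{1/3}$, then $F\gtrsim\Lambda$.*

## 3 Proofs for main results

The lemmas stated in this section are proved in Section 4. Put $\eta=(\beta\wedge\beta')/10$. Let $I_l=\{j\le p:2^l\le j<2^{l+1}\}$, $l\ge0$; sums over $l$ run over non-empty blocks.

### 3.1 Proof of Theorem 2.1

Take three disjoint subsamples of size $m+1=\lfloor n/3\rfloor$. Put $\epsilon=\sqrt{2/(\eta m)}$, which is at most $1/2$ when $c_0$ is small.

We begin with a reduction to the sequence model. Within one subsample, let $(Y,X)$ denote the first $m$ observations. Let $G\sim N(0,I_p)$ be $\Sigma^{-1/2}$ times the last covariate vector. For a given $v\in\mathbb R^p$ compute

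$$R=Y-Xv,\quad\hat\tau^2=\frac{\|R\|_2^2}m,\quad\hat s^2=\frac{2M\hat\tau^2}m,\quad\hat N=m\Big\{\Big(1-\frac{\sigma_0^2}{\hat\tau^2}\Big)_++2\epsilon\Big\},$$

$$Z=\frac1{\sqrt{2M}}\Big\{\frac{\Sigma^{-1}X^TR}{\|R\|_2}+(2MI-\Sigma^{-1})^{1/2}G\Big\}.$$

Note that $\hat N\ge1$. For the analysis, put $\Delta=\theta-v$, $\tau^2=\sigma^2+\|\Delta\|_\Sigma^2$ and $\mu=(\hat\tau^2/\tau^2)\Delta/\hat s$.

**Lemma 3.1.** *For all $\theta,v,\sigma$, the conditional density of $Z$ given $R$ is at most $\sqrt2$ times the $N(\mu,I)$ density. The event $\mathcal R=\{|\hat\tau^2/\tau^2-1|\le\epsilon\}$ has probability at least $1-\eta$, and on it*

$$\|\mu-\Delta/\hat s\|_2^2\le2/\eta,\qquad\|\mu\|_2^2\le\hat N\lesssim\sqrt n+n\delta+n\|\Delta\|_2^2/\sigma^2.$$

**Lemma 3.2.** *There is an estimator $\bar\theta$, based on the first subsample and not depending on $k$ or $\sigma$, such that $\|\bar\theta-\theta\|_2\lesssim\sigma$ with probability at least $1-2\eta$ whenever $\theta\in B_0(k)$ and $k$ is admissible.*

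Apply the reduction to the second subsample with $v=\bar\theta$, and set $\tilde\theta=\bar\theta+\hat sZ$. Then

$$(\tilde\theta-\theta)/\hat s=(Z-\mu)+(\mu-\Delta/\hat s).$$

For a standard Gaussian vector $\xi$ on $I_l$, a union bound over subsets of size $i$ gives

$$\mathbb P\big(\xi_{(i)}^2>a\log(e2^l/i)\big)\le\exp\{-(a/2-1)\,i\log(e2^l/i)\}.$$

Since $i\log(e2^l/i)\ge\max\{i,l\log2\}$, the sum over $i$ and $l$ is at most $\eta/2$ for a large constant $a$. Put $A_0=2a+4/\eta$ and

$$\mathcal N_l=\{z\in\mathbb R^{I_l}:z_{(i)}^2\le A_0\log(e2^l/i)\text{ for all }i\le|I_l|\}.$$

By Lemma 3.1, for **every** $\theta\in\mathbb R^p$, with probability at least $1-2\eta$,

$$(\tilde\theta-\theta)_{I_l}\in\hat s\mathcal N_l\quad\text{for all }l. \tag{5}$$

On each block, define $\hat\theta$ by keeping the entries of $\tilde\theta$ that are largest in absolute value and setting the rest to zero. We keep as few as possible subject to $(\tilde\theta-\hat\theta)_{I_l}\in\hat s\mathcal N_l$.

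Let $k_l=\|\theta_{I_l}\|_0$ and assume (5). Zeroing $\tilde\theta_{I_l}$ on the support of $\theta$ leaves a vector in $\hat s\mathcal N_l$. Zeroing its $k_l$ largest entries instead can only decrease the order statistics. Hence at most $k_l$ entries are kept, and

$$\|\hat\theta-\theta\|_0\le2\|\theta\|_0. \tag{6}$$

Moreover, $(\hat\theta-\theta)_{I_l}$ is a $2k_l$-sparse difference of two elements of $\hat s\mathcal N_l$. Its squared norm is therefore at most $16A_0\hat s^2k_l\log(e2^l/k_l)$, read as zero if $k_l=0$.

Now let $\theta\in B_0(k)$ with $k$ admissible. On $\mathcal R$ and the event of Lemma 3.2 we have $\hat s^2\lesssim\sigma^2/n$. So with probability at least $1-4\eta$, both (6) and

$$\|(\hat\theta-\theta)_{I_l}\|_2^2\lesssim\frac{\sigma^2}nk_l\log(e2^l/k_l)\quad\text{for all }l \tag{7}$$

hold. We use the inequality $x\log(ed/x)\le x\log(d/x_0)+x_0$ with $d=2^l$. Take $x_0=d$ if $d\le k$, and $x_0=k^2/d$ otherwise. This gives

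$$\sum_lw_{2^l}k_l\log\frac{e2^l}{k_l}\le\sum_{2^l\le k}2^lw_{2^l}+\sum_{2^l>k}w_{2^l}\Big(2k_l\log\frac{2^l}k+\frac{k^2}{2^l}\Big)\le4E_w(k).$$

Consequently, for all $w\in\mathcal W$,

$$\|\hat\theta-\theta\|_w^2\le\sum_lw_{2^l}\|(\hat\theta-\theta)_{I_l}\|_2^2\lesssim\frac{\sigma^2}nE_w(k). \tag{8}$$

The converse follows by applying the next lemma to a ball around the estimator. □

**Lemma 3.3.** *Let $k$ be admissible. If $\mathbb P_{\theta,\sigma}(\theta\in\mathcal C,\ |\mathcal C|_w\le r)\ge1-\beta-\beta'$ for all $\theta\in B_0(k)$, then $r^2\gtrsim\sigma^2E_w(k)/n$.*

### 3.2 Proof of Theorem 2.2 - The upper bound

Apply the reduction to the third subsample with $v=\hat\theta$. From now on $Z,\mu,\hat s,\hat N,\mathcal R$ refer to this application.

We estimate the loss on the first $J$ coordinates and bound the remainder through $\hat N$. The cut-off is chosen from the data:

$$J=\max\{j\le p:\phi_K(j)\le\hat N\},\qquad t_j=32\big(\log(j/K^2)\big)_+,\qquad\hat T=T_w(K,\hat N).$$

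With $\xi\sim N(0,1)$ and a large constant $A$, define

$$Q=\sum_{j\le J}w_j\big\{(Z_j^2-t_j)_+-\mathbb E(\xi^2-t_j)_+\big\},$$

$$\mathcal C=\big\{\vartheta:\|\vartheta-\hat\theta\|_w^2\le8\hat s^2(Q_++A\hat T)\big\}. \tag{9}$$

Let $\theta\in B_0(K)$. Condition on the first two subsamples and on $R$, and assume (6) and $\mathcal R$. Then $J,\hat T,\mu$ are fixed, $\|\mu\|_0\le2K$ and $\|\mu\|_2^2\le\hat N$. We first calculate as if $Z\sim N(\mu,I)$.

*Bias.* We have $(z^2-t)_+=z^2-(z^2\wedge t)$, and $Z_j^2$ is stochastically larger than $\xi^2$. Thus the $j$-th bracket in $Q$ has mean between $\mu_j^2-t_j\mathbf 1\{\mu_j\ne0\}$ and $\mu_j^2$.

For $j\le J$ we have $Kt_j\le64\phi_K(j)=64\min\{\phi_K(j),\hat N\}$. If $J<p$, then $\hat N<\phi_K(J+1)$. Therefore

$$0\le\|\mu\|_w^2-\mathbb EQ\le2K\max_{j\le J}w_jt_j+w_{J+1}\hat N\le129\hat T.$$

*Variance.* The Gaussian Poincaré inequality and $|\mu_j+\xi|\le2\max\{|\mu_j|,|\xi|\}$ give

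$$\operatorname{Var}(Z_j^2-t_j)_+\le4\mathbb E\big[Z_j^2\mathbf 1\{Z_j^2>t_j\}\big]\le16\mu_j^2+16\mathbb E\big[\xi^2\mathbf 1\{\xi^2>t_j/4\}\big]\lesssim\mu_j^2+e^{-t_j/16}.$$

Here $e^{-t_j/16}=\min\{1,K^4/j^2\}$. Also $\sqrt{J\wedge K^2}\,\log2\le\phi_K(J)\le\hat N$. By monotonicity of $w$ and Lemma A.1(a),

$$\sum_{j\le J}w_j^2e^{-t_j/16}\le2\sum_{j\le J\wedge K^2}w_j^2\le2V_w(K\wedge2\hat N)^2\lesssim\hat T^2.$$

Since $w_1\le\hat T$, we obtain $\operatorname{Var}Q\lesssim\hat T\|\mu\|_w^2+\hat T^2$. For large $A$, Chebyshev's inequality shows that

$$\big|Q-\|\mu\|_w^2\big|\le\tfrac12\|\mu\|_w^2+A\hat T \tag{10}$$

fails with probability at most $\eta/2$. By Lemma 3.1, it fails with probability at most $\eta$ under the actual conditional law.

*Coverage.* The events (6), $\mathcal R$ and (10) hold together with probability at least $1-4\eta$. On them,

$$\|\theta-\hat\theta\|_w^2\le4\hat s^2\|\mu\|_w^2\le8\hat s^2(Q+A\hat T).$$

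This step does not use the accuracy of $\bar\theta$, so $K$ need not be admissible.

*Diameter.* Let $\theta\in B_0(k)$ with $k\le K$ admissible. With probability at least $1-6\eta$, (7) and (8) hold as well. Taking equal weights in (8) gives

$$\|\hat\theta-\theta\|_2^2\lesssim\sigma^2k\log(ep/k)/n\le\sigma^2.$$

Hence, by Lemma 3.1,

$$\hat s^2\simeq\sigma^2/n,\qquad\hat N\lesssim N_k,\qquad\|\mu\|_w^2\le\sum_lw_{2^l}\|\mu_{I_l}\|_2^2\lesssim E_w(k). \tag{11}$$

Now (10) and Lemma A.1(a) give $|\mathcal C|_w^2\lesssim r_w^2(k,K)$. □

### 3.3 Proof of Theorem 2.2 - The lower bound

By rescaling we may take $\sigma=1$, so that $\sigma_0^2=1-\delta$. Lemma 3.3 gives

$$nr^2\gtrsim E_w(k). \tag{12}$$

For the other term we compare two priors. Put $\eta_0=1-2\beta-\beta'$. Consider finitely supported priors, one on $B_0(k)$ with noise level $1$, and one on $B_0(K)$ with noise levels in $[\sigma_0,1]$. Suppose that the two mixture laws are at total variation distance less than $\eta_0$.

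Under the second mixture, $\mathcal C$ meets the support of the second prior with probability at least $1-\beta$. Under the first mixture it therefore does so with probability greater than $\beta+\beta'$. With positive probability, then, $\mathcal C$ meets both supports and has diameter at most $r$. So there are support points $\vartheta_0,\vartheta_1$ with

$$r\ge\|\vartheta_1\|_w-\|\vartheta_0\|_w. \tag{13}$$

Call a non-zero random vector $u$ *diffuse* if it takes finitely many values, has the same law as $-u$, and satisfies $\mathbb Ee^{u^Tu'}\le e^2$ for an independent copy $u'$. Since $\mathbb Ee^{u^Tu'}=\mathbb E\cosh(u^Tu')$, multiplication by a constant in $(0,1]$ preserves this property.

Write $\widetilde{\mathbb P}_{\theta,\tau}$ for the model with parameter $\theta$ and noise variance $\tau^2-\|\theta\|_\Sigma^2$. Under it each response has variance $\tau^2$.

**Lemma 3.4.** *Let $u$ be diffuse, $\tau\ge1$ and $0<\gamma\le1/(4M)$. Let $\vartheta=f(u)u$, where $f(u)=f(-u)$, $nf(u)^2\le\gamma$ and $\|\vartheta\|_\Sigma^2\le1/2$. Then*

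$$\mathrm{TV}\big(\mathbb E\widetilde{\mathbb P}_{\vartheta,\tau},\mathbb P_{0,\tau}\big)\le6M\gamma.$$

**Lemma 3.5.** *(a) For each integer $s\ge1$, any set of $j$ coordinates supports a diffuse $s$-sparse vector $u$ with $\mathbb Ee^{u^Tu'}\le e$ and with non-random $\|u\|_2^2\in[\phi_s(j)/3,\phi_s(j)]$.*

*(b) For each $N\ge1$ there is a diffuse $K$-sparse vector $u$ with non-random $\|u\|_2^2\le N$, all of whose values satisfy $\|u\|_w^2\ge T_w(K,N)/8$.*

Fix $\gamma=\eta_0/(13M)$. We prove that

$$nr^2\gtrsim T_w(K,N) \tag{14}$$

for each of four values of $N$, whenever that value is at least $1$. In the first three cases $u$ is the vector of Lemma 3.5(b).

*Case 1: $N=\sqrt n$.* Let $\vartheta=\sqrt{\gamma/n}\,u$. For $s^2\ge1/2$, Pinsker's inequality gives $\mathrm{TV}(\mathbb P_{\theta,s},\mathbb P_{\theta,1})\le\sqrt n\,|s^2-1|/2$. Together with Lemma 3.4, this shows that

$$\mathrm{TV}(\mathbb E\mathbb P_{\vartheta,1},\mathbb P_{0,1})\le6M\gamma+\tfrac32M\gamma<\eta_0 \tag{15}$$

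for any diffuse $u$ with $\|u\|_2^2\le3\sqrt n$. Apply (13) with $\vartheta_0=0$.

*Case 2: $N=n\delta$.* Again let $\vartheta=\sqrt{\gamma/n}\,u$. Then $\|\vartheta\|_\Sigma^2\le\delta/4$, so the noise level of $\widetilde{\mathbb P}_{\vartheta,1}$ lies in $[\sigma_0,1]$. Apply Lemma 3.4 with $\tau=1$, and (13) with $\vartheta_0=0$.

*Case 3: $N=\|u_0\|_2^2$.* Here $u_0$ is given by Lemma 3.5(a) with $s=k$, on the last $j_0=\lceil p/2\rceil$ coordinates. In particular $N\le\phi_k(j_0)\le k\log(ep/k)\le n$. Put

$$b^2=\frac{\gamma\|u\|_2^2}{Mn},\qquad\vartheta_0=\frac{b\,u_0}{\|u_0\|_\Sigma},\qquad\vartheta_1=\frac{b\,u}{\|u\|_\Sigma}.$$

The number $b$ is non-random and $b^2\le1/2$. Since $\|u\|_2\le\|u_0\|_2$, both vectors satisfy the hypotheses of Lemma 3.4.

With $\tau^2=1+b^2$ we have $\widetilde{\mathbb P}_{\vartheta_i,\tau}=\mathbb P_{\vartheta_i,1}$ for $i=0,1$. The two mixtures are thus within $12M\gamma<\eta_0$ of each other. All indices in the support of $u_0$ are at least $j_0$, so

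$$n\|\vartheta_1\|_w^2\ge\frac{\gamma\,T_w(K,N)}{8M^2},\qquad n\|\vartheta_0\|_w^2\le w_{j_0}\phi_k(j_0)\le E_w(k).$$

Now (12) and (13) give (14).

*Case 4: $N=k\log(ek)$.* Here (14) follows from (12) and Lemma A.1(b),(c).

Finally, $k\log(ep/k)\le2k\log(ek)+2\phi_k(j_0)$. Hence $N_k$ is at most a constant times the largest of the four values. Lemma A.1(a) yields $nr^2\gtrsim T_w(K,N_k)$, which together with (12) completes the proof. □

### 3.4 Proofs of Corollaries 2.3 and 2.4

Let $w_j=j^{-2\alpha}$. For $j\le k$ we have $w_jk\log(1+j/k)\le jw_j\le\sum_{i\le k}w_i$. For $j>k$ the same expression is $O(k^{1-2\alpha})=O(kw_k)$. So $E_w(k)\simeq\sum_{j\le k}j^{-2\alpha}$.

The first term of $T_w(K,N_k)$ equals $V_w(L)$. In the maximum, indices $j\le L^2$ contribute at most $w_j\sqrt j\le V_w(L)$. If $L^2<j\le p$, then $L=K\wedge N_k$ and

$$w_j\min\{\phi_K(j),N_k\}\le2j^{-2\alpha}L\log(1+\sqrt j/L)\lesssim L^{1-4\alpha}\lesssim V_w(L).$$

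So $T_w(K,N_k)\simeq(\sum_{j\le L^2}j^{-4\alpha})^{1/2}$. Evaluating the two sums proves Corollary 2.3.

For Corollary 2.4, suppose first that $w$ is square summable. Then $T_w$ is bounded by Lemma A.1(b), while $E_w(k)\ge w_1$. The set (9) therefore adapts.

Conversely, adaptation at $k=1$ forces

$$T_w(K,\sqrt n)=O\Big(\max_{j\le p}w_j\log(1+j)\Big).$$

Suppose that the sequence $w_j\log(1+j)$ is unbounded. Then the maximiser $j_n$ tends to infinity. Since $K\to\infty$ and $\log p=o(\sqrt n)$, we get $\min\{\phi_K(j_n),\sqrt n\}/\log(1+j_n)\to\infty$, contradicting the display. The sequence is thus bounded, and so is $V_w(K\wedge\sqrt n)$. This gives $\sum_jw_j^2<\infty$. □

### 3.5 Proof of Theorem 2.5

*The upper bound.* Use $Z,\mu,\hat s,\hat N$ from Section 3.2. Consider only the blocks with $2^l\le p\wedge9n^2$, of which there are $O(\Lambda^4)$. Define

$$x_l(v)=2^{-l/2}\|v_{I_l}\|_2^2,\qquad y_l=2^{-l/2}\sum_{j\in I_l}(Z_j^2-1),\qquad U_l=y_l^2-2^{1-l}|I_l|-2^{2-l/2}y_l,$$

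and write $x_l=x_l(\mu)$. If $Z=\mu+\xi$ with $\xi\sim N(0,I)$, the blocks are independent and

$$y_l-x_l=2^{-l/2}\sum_{j\in I_l}(\xi_j^2-1+2\mu_j\xi_j).$$

This variable is centred, with variance $2^{1-l}|I_l|+2^{2-l/2}x_l$ and fourth moment $O(1+2^{-l}x_l^2)$. Hence $\mathbb EU_l=x_l^2$ and $\operatorname{Var}U_l\lesssim1+x_l^3$.

For $A\ge1$ consider the inequalities

$$|y_l-x_l|\le\frac{x_l}2+A\Lambda,\qquad\Big|\sum_{i\ge l}(U_i-x_i^2)\Big|\le b_l:=\frac12\sum_{i\ge l}x_i^2+A\Lambda^2. \tag{16}$$

By Markov's inequality for fourth moments, the first fails for some $l$ with probability at most a constant times $\sum_l(A^{-4}\Lambda^{-4}+2^{-l}A^{-2})\lesssim A^{-2}$.

For the second we use the Hájek–Rényi inequality [12]. For independent centred $\zeta_i$ and positive non-decreasing $a_i$, it states that

$$\mathbb P\big(|\zeta_1+\dots+\zeta_i|>a_i\text{ for some }i\big)\le\sum_i\operatorname{Var}(\zeta_i)/a_i^2.$$

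Apply it in order of decreasing $l$. Since $x_l^2=2(b_l-b_{l+1})\le2b_l$, the failure probability is at most a constant times

$$\sum_l\frac{1+x_l^3}{b_l^2}\lesssim A^{-2}+\sum_l\frac{b_l-b_{l+1}}{b_l^{3/2}}\le A^{-2}+\int_A^\infty b^{-3/2}\,db.$$

By Lemma 3.1, a large constant $A$ makes (16) hold for all $l$ with probability at least $1-\eta$ under the actual law.

Let $\mathcal B$ be the set of $v\in\mathbb R^p$ such that $\|v\|_2^2\le\hat N$ and, for all the blocks considered,

$$x_l(v)\le2(y_l)_++2A\Lambda,\qquad\sum_{i\ge l}x_i(v)^2\le2\Big(\sum_{i\ge l}U_i\Big)_++2A\Lambda^2.$$

This set is convex and symmetric. Put $\mathcal C=\hat\theta+2\hat s\mathcal B$. On $\mathcal R$ and (16) we have $\mu\in\mathcal B$, and $\theta-\hat\theta=(\tau^2/\hat\tau^2)\hat s\mu$ with $\tau^2/\hat\tau^2\le2$. So $\mathcal C$ is honest over $\mathbb R^p$.

Now let $\theta\in B_0(k)$ with $k$ admissible. With probability at least $1-6\eta$, the bounds (7), (11) and (16) hold for all $w$ and $l$. Put $h=k\log(ek)$. By (7),

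$$\sum_{2^l>h^2}x_l^2\lesssim\sum_{2^l>h^2}2^{-l}k^2\log^2(e2^l/k)\lesssim1.$$

Every $v\in\mathcal B$ therefore satisfies $x_l(v)\lesssim x_l+\Lambda$ and $\sum_{2^l>h^2}x_l(v)^2\lesssim\Lambda^2$. As $N_k\le3n$, for every $w$ we can write

$$\|v\|_w^2\le\sum_{2^l\le h^2\wedge N_k^2}2^{l/2}w_{2^l}x_l(v)+\sum_{h^2<2^l\le N_k^2}2^{l/2}w_{2^l}x_l(v)+\hat N\max_{j>N_k^2}w_j.$$

The first term is $O(\Lambda E_w(k))$, by (11) and Lemma A.1(c). The second is $O(\Lambda V_w(N_k))$, by Cauchy–Schwarz and $\sum_{2^l\le N_k^2}2^lw_{2^l}^2\le2V_w(N_k)^2$. The third is $O(V_w(N_k))$, by (11) and Lemma A.1(b). Since $V_w(N_k)\le T_w(p,N_k)$, (4) follows.

*The lower bound.* Take $\sigma=1$ and put $d=n\wedge p$. For bounded $d$ the claim follows from Theorem 2.2, so let $d$ be large.

Choose $g^2$ indices $l$ with $d^{3/4}\le2^l\le d/2$, where $g\simeq\Lambda^2$, and split them into $g$ classes of size $g$. Form $S$ by drawing one index uniformly and independently from each class. For $l\in S$, draw $u^{(l)}$ independently from Lemma 3.5(a) on $I_l$ with $s=p$. Then $2^{l/2}/5\le\|u^{(l)}\|_2^2\le2^{l/2}$.

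The sum $u=\sum_{l\in S}u^{(l)}$ satisfies $\|u\|_2^2\le3\sqrt n$. It is diffuse, because

$$\mathbb Ee^{u^Tu'}\le\mathbb Ee^{|S\cap S'|}=\big(1+(e-1)/g\big)^g\le e^2.$$

By (15) and the argument leading to (13), some value of $u$ satisfies $\gamma\|u\|_w^2/n\le Fr_w^2(k,p)$ for **all** $w\in\mathcal W$. With the corresponding $S$, choose

$$w_j=\sum_{l\in S}2^{-l/2}\mathbf 1\{j<2^{l+1}\}.$$

Then $\|u\|_w^2\ge g/5$. Also $\sum_jw_j^2\le\sum_{l,l'\in S}2^{1-|l-l'|/2}\lesssim g$, so $T_w(p,N_k)\lesssim\sqrt g$ by Lemma A.1(b). Since $E_w(k)$ is sublinear in $w$,

$$E_w(k)\lesssim\sum_{l\in S}2^{-l/2}k\log d\lesssim d^{1/3-3/8}\log d\lesssim1.$$

Hence $F\gtrsim\sqrt g\simeq\Lambda$. □

## 4 Technical proofs

*Proof of Lemma 3.1.* The entries of $R$ are i.i.d. $N(0,\tau^2)$, so Chebyshev's inequality gives the probability of $\mathcal R$. Given $R$, the rows of $X$ are independent Gaussian vectors with means $R_i\Sigma\Delta/\tau^2$ and covariance $\Sigma-\Sigma\Delta\Delta^T\Sigma/\tau^2$. Thus

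$$Z\mid R\sim N\Big(\mu,\ I-\frac{\Delta\Delta^T}{2M\tau^2}\Big).$$

As $\|\Delta\|_2^2\le M\tau^2$, this covariance is at most $I$ and has determinant at least $1/2$. The density bound follows.

On $\mathcal R$ we have $\|\mu-\Delta/\hat s\|_2^2\le\epsilon^2M\tau^2/\hat s^2\le\epsilon^2m=2/\eta$. We also have

$$\|\mu\|_2^2=\frac{m\hat\tau^2\|\Delta\|_2^2}{2M\tau^4}\le m\Big(1-\frac{\sigma_0^2}{\tau^2}\Big),\qquad\Big|\frac{\sigma_0^2}{\hat\tau^2}-\frac{\sigma_0^2}{\tau^2}\Big|\le2\epsilon.$$

Hence $\|\mu\|_2^2\le\hat N\le m(1-\sigma_0^2/\tau^2+4\epsilon)$. Finally, $1-\sigma_0^2/\tau^2\le\delta+M\|\Delta\|_2^2/\sigma^2$. □

*Proof of Lemma 3.2.* Let $k_*$ be the largest admissible integer, $\kappa=1/(2\sqrt M)$ and $\lambda=\kappa/(4\sqrt{k_*})$. We use the square-root Lasso [13]:

$$\bar\theta\in\arg\min_v\big\{\|Y-Xv\|_2/\sqrt m+\lambda\|v\|_1\big\}.$$

Let $H=\{v:\|v\|_2=1,\ \|v\|_1\le4\sqrt{k_*}\}$ and $\zeta\sim N(0,\Sigma)$. The matrix deviation inequality [14, Theorem 9.1.1], applied to $\Sigma^{1/2}H$, states that

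$$\mathbb E\sup_{v\in H}\big|\|Xv\|_2-\sqrt m\|v\|_\Sigma\big|\lesssim\mathbb E\sup_{v\in H}|\zeta^Tv|.$$

The last supremum is at most $5(\sum_{i\le k_*}\zeta_{(i)}^2)^{1/2}$. Since $\mathbb Ee^{\zeta_j^2/(4M)}\le\sqrt2$, Jensen's inequality gives $\mathbb E\sum_{i\le k_*}\zeta_{(i)}^2\le4Mk_*\log(ep/k_*)\le4Mc_0n$.

For small $c_0$, Markov's inequality now gives $\inf_H\|Xv\|_2\ge\kappa\sqrt m$ with probability at least $1-\eta$. On this event

$$\|Xv\|_2/\sqrt m\ge\kappa\|v\|_2-\lambda\|v\|_1\quad\text{for all }v,$$

because the right side is negative outside the cone over $H$. For $v=\bar\theta-\theta$, optimality and the triangle inequality give

$$\|Xv\|_2/\sqrt m\le2\sigma\|\varepsilon\|_2/\sqrt m+\lambda\big(2\sqrt k\|v\|_2-\|v\|_1\big).$$

Combining the two bounds, $\|v\|_2\le4\sigma\|\varepsilon\|_2/(\kappa\sqrt m)$. Lastly, $\|\varepsilon\|_2^2\le m/\eta$ with probability at least $1-\eta$. □

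*Proof of Lemma 3.3.* Take $\sigma=1$, and put $\rho=1-\beta-\beta'$ and $W=\sum_{j\le k}w_j$.

First give the first $k$ coordinates the prior $N(0,I_k/n)$, and set the others to zero. The posterior is Gaussian with covariance $(nI+X_{[k]}^TX_{[k]})^{-1}$, where $X_{[k]}$ consists of the first $k$ columns. As $k\le n$, we have $\mathbb E\|X_{[k]}\|_{\rm op}\le2\sqrt{Mn}$. So for a constant $A$, the covariance is at least $I/(An)$ with probability at least $1-\rho/2$.

On that event, Anderson's inequality bounds the posterior mass of any set of diameter at most $r$ by

$$\mathbb P\Big(\sum_{j\le k}w_j\xi_j^2\le Anr^2\Big)\le\big(eAnr^2/W\big)^{1/2}.$$

The last step is the Chernoff bound, with $\mathbb Ee^{-t\sum_{j\le k} w_j\xi_j^2}\le(1+2tW)^{-1/2}$ and $t=1/(2Anr^2)$. The right side must be at least $\rho/2$, so $nr^2\gtrsim W$.

Next fix $j\le p$, put $d=\lfloor j/k\rfloor$, and let $d_0\ge16$ be a large constant. If $d<d_0$, then $w_jk\log(1+j/k)\le jw_j\le d_0W$, which is already covered.

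Otherwise take $k$ disjoint groups of size $d$ in $\{1,\dots,j\}$. Independently in each group, give one uniformly chosen coordinate the value $a$, where $a^2=c\log d/n$.

Suppose $r^2<w_jka^2$. Two support points at distance at most $r$ then agree in at least $k/2$ groups. So a set of diameter at most $r$ has prior mass at most $2^kd^{-k/2}\le d^{-k/4}$. The mutual information between the parameter and the data is at most $Mnka^2/2$. Fano's inequality gives

$$\rho\le\frac{Mck(\log d)/2+\log2}{k(\log d)/4}.$$

This is false for small $c$ and large $d_0$. Hence $nr^2\gtrsim w_jk\log(1+j/k)$ for every $j$. □

*Proof of Lemma 3.4.* Under $\widetilde{\mathbb P}_{\theta,\tau}$, the standardised observation $(\Sigma^{-1/2}X_i,Y_i/\tau)$ has covariance $I+B$. Here $B=ae_{p+1}^T+e_{p+1}a^T$ and $a=(\Sigma^{1/2}\theta/\tau,0)$, so $\|B\|_{\rm op}<1$.

For two such laws, Gaussian integration shows that the product of their likelihood ratios with respect to $N(0,I)$ has mean $\det(I-BB')^{-1/2}=(1-a^Ta')^{-1}$. The $\chi^2$-divergence of the mixture from $\mathbb P_{0,\tau}$ therefore satisfies

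$$1+\chi^2=\mathbb E(1-x)^{-n},\qquad x=\vartheta^T\Sigma\vartheta'/\tau^2.$$

The variable $x$ is symmetric and $|x|\le1/2$. With $y=\operatorname{artanh}x$,

$$\tfrac12\{(1-x)^{-n}+(1+x)^{-n}\}=\cosh^n(y)\cosh(ny)\le\cosh(2ny)\le\cosh(4nx).$$

For an integer $i\ge1$ let $\Psi=\mathbb E\vartheta^{\otimes2i}$. Then

$$\mathbb Ex^{2i}\le\langle\Psi,\Sigma^{\otimes2i}\Psi\rangle\le M^{2i}\|\Psi\|_2^2=M^{2i}\mathbb E(\vartheta^T\vartheta')^{2i}\le(M\gamma/n)^{2i}\mathbb E(u^Tu')^{2i}.$$

Summing the series for $\cosh$ gives $\chi^2\le\mathbb E\cosh(4M\gamma\,u^Tu')-1\le(4M\gamma)^2e^2$. The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. □

*Proof of Lemma 3.5.* Take disjoint groups $G_1,\dots,G_q$, each carrying a probability vector $(\pi_i)_{i\in G_g}$. Independently in each group, draw one coordinate and give it the value $\pm a$ with a fair sign. The resulting $u$ is symmetric and $q$-sparse, with $\|u\|_2^2=qa^2$ and

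$$\mathbb Ee^{u^Tu'}=\prod_{g\le q}\Big\{1+(\cosh a^2-1)\sum_{i\in G_g}\pi_i^2\Big\}\le\exp\Big\{(\cosh a^2-1)\sum_i\pi_i^2\Big\}. \tag{17}$$

(a) Take $q=s\wedge\lfloor\sqrt j\rfloor$ groups of size $\lfloor j/q\rfloor$, uniform probabilities, and $a^2=\log(1+\sqrt j/q)$. Then $\sum_i\pi_i^2\le2q^2/j$ and $\cosh a^2-1\le j/(2q^2)$, so (17) is at most $e$. Also $\|u\|_2^2=\phi_q(j)\le\phi_s(j)$. If $q<s$, then $\phi_q(j)\ge\frac12\sqrt j\log2\ge\phi_s(j)/3$.

(b) Apply (a) with $s=K$ on the first $j$ coordinates, and shrink the vector to squared norm $N$ if it is longer. This gives $\|u\|_w^2\ge\frac13w_j\min\{\phi_K(j),N\}$.

It remains to attain $V/4$, where $V=V_w(L)$ and $L=K\wedge N$. If $w_1\ge V/4$, take $u=\pm e_1$.

Otherwise, scan the indices $j\le L^2\wedge p$ in order, and close a group as soon as its total weight reaches $V$. This produces intervals $G_1,\dots,G_q$ of weight in $[V,2V]$, and a possibly empty remainder $G_{q+1}$ of weight below $V$. Since $V\le\sum_{j\le L^2}w_j\le LV$, we have $1\le q\le L$.

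Take $a=1$, and let $\pi_i$ be proportional to $w_i$ within each of $G_1,\dots,G_q$. Then $\|u\|_0=\|u\|_2^2=q\le K\wedge N$. Moreover $\sum_i\pi_i^2\le V^{-2}\sum_{i\le L^2}w_i^2=1$, so $u$ is diffuse by (17).

Every weight in a group is at least the largest weight in the next group. Therefore

$$\|u\|_w^2\ge\sum_{g=2}^{q+1}\max_{i\in G_g}w_i\ge\frac1{2V}\sum_{g=2}^{q+1}\sum_{i\in G_g}w_i^2\ge\frac{V^2-2Vw_1}{2V}\ge\frac V4,$$

with an empty maximum read as zero. The better of the two constructions gives $T_w(K,N)/8$. □

## A Elementary inequalities for the rates

**Lemma A.1.** *Let $w\in\mathcal W$, $\lambda\ge1$, $N\ge1$ and $h=k\log(ek)$.*

*(a) $T_w(K,N)\le T_w(K,\lambda N)\le2\lambda T_w(K,N)$.*

*(b) $w_j\min\{\sqrt j,N\}\le\sqrt2\,V_w(N)$ for all $j$. Hence $T_w(K,N)\le3V_w(N)$.*

*(c) $V_w(h)\le\sum_{2^l\le h^2}2^{l/2}w_{2^l}\lesssim E_w(k)$.*

*Proof.* Averages of a non-increasing sequence are non-increasing, and $\lfloor x^2\rfloor\ge x^2/2$ for $x\ge1$. So $V_w(\lambda x)^2\le2\lambda^2V_w(x)^2$, which gives (a).

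Part (b) follows from $V_w(N)^2\ge w_j^2\min\{j,\lfloor N^2\rfloor\}$ and $\phi_K(j)\le\sqrt j$.

The first inequality in (c) is the triangle inequality over blocks. For the second, the definition of $E_w(k)$ reduces the claim to

$$\sum_{2^l\le h^2}\frac{2^{l/2}}{k\log(1+2^l/k)}\lesssim1.$$

Terms with $2^l\le k$ are at most $2^{-l/2}/\log2$. On $x\ge1$, the function $x^{1/4}/\log(1+x)$ is increasing up to a constant factor. Each remaining term is therefore at most a constant times

$$\Big(\frac{2^l}{h^2}\Big)^{1/4}\frac h{k\log(1+h^2/k)}\lesssim\Big(\frac{2^l}{h^2}\Big)^{1/4}.$$

Both geometric series are bounded. □
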